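# How Many Paths Does the Multicommodity Disconnecting Set Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Row generation methods for the multicommodity disconnecting set (directed multicut) problem work with a set covering formulation that has one row for each source-sink path. We bound from below the number of rows that must be generated, even when they are chosen optimally and the resulting integer program is solved exactly. With two commodities, unit capacities and $m$ arcs, a proof of optimality can require $2^{\Omega(m)}$ rows. With five commodities and optimal value $\tau\le m/12$, it can require $(m/\tau)^{\Omega(\tau)}$ rows. Both exponents are best possible up to a constant factor. For fixed $q\ge5$ and $0<\varepsilon\le1/20$, a bound within a factor $1+\varepsilon$ for $q$ commodities can require $\Omega(m^{\lfloor (q-4)/(10\varepsilon)\rfloor})$ rows. With a number of commodities depending only on $\ell$ and $\varepsilon$, any $o(m^\ell)$ rows can leave a gap of $2-\varepsilon$. Similar bounds hold when all inequalities implied by few rows, including the Möbius ladder inequalities, are added at once.

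**Keywords**—Multi-cuts, Set covering problem, Row generation, Branch-and-cut, Implicit hitting set, Lower bounds

## 1. INTRODUCTION

Let $G=(V,A)$ be a directed network with $m$ arcs, positive integer capacities $c_e$, and $q$ commodities $(s_1,t_1),\dots,(s_q,t_q)$. A multicommodity disconnecting set (MDS) is a set of arcs that meets every path from a source to its own sink. We write $\tau$ for the least capacity of an MDS.

Finding $\tau$ is a set covering problem with one row for each path. The exact methods of Bellmore et al. (1970), Aneja and Vemuganti (1977) and Aneja and Ke (2007) generate rows as they are needed. Aneja and Ke also introduce Möbius ladder inequalities, each derived from at most $m$ rows. Their branch-and-cut algorithm added fewer than 160 cuts on average in each group of random test networks. When $q=1$, some $m$ rows always prove optimality. For any $q$, some $m$ rows attain the linear programming (LP) bound. One may therefore ask whether stronger cuts, better branching and a better choice of paths could always keep the number of rows small.

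This question has been considered for other problems. Implicit hitting set methods (Moreno-Centeno and Karp (2013)) can need exponentially many rows for maximum satisfiability; see Berg et al. (2021). Vercesi and Buchanan (2024) study the number of subtour constraints needed for a travelling salesman instance. Kaibel and Weltge (2015) prove exponential bounds for formulations that must exclude every infeasible integer point. Here only the points cheaper than the optimum have to be excluded.

For the MDS problem, the best bound that we can extract from earlier work comes from integrality gaps. By Chvátal (1979), a covering problem with $M$ rows has gap at most $1+\ln M$. The networks of Chuzhoy and Khanna (2009) therefore need $2^{m^{\delta}}$ rows for some small $\delta>0$, but they have polynomially many commodities. Since the gap is at most $q$, this argument never gives more than $e^q$ rows. For a fixed number of commodities it gives only a constant.

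In this paper we prove the following.

1. Two commodities and unit capacities can force $2^{\Omega(m)}$ rows in a proof of optimality (Theorem 1). At most $2^m$ are ever needed.
2. Five commodities can force $(m/(6\tau))^{(\tau-1)/5}$ rows (Theorem 2). For $2\le\tau\le m$, at most $(em/(\tau-1))^{\tau-1}$ are ever needed.
3. For fixed $q\ge5$ and $0<\varepsilon\le1/20$, reaching the ratio $1+\varepsilon$ can force $\Omega(m^{\lfloor (q-4)/(10\varepsilon)\rfloor})$ rows (Theorem 3).
4. For every fixed $\ell$ and every ratio below 2, some fixed number of commodities can force $\Omega(m^\ell)$ rows (Theorem 4).

In each case, fewer rows give no improvement at all on the LP bound. The results use no complexity assumption. They concern the path formulation, and do not restrict methods that use additional variables or reason about the network in other ways.

## 2. THE INTEGER PROGRAMMING FORMULATION AND ITS SUBSYSTEMS

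Let $\Omega$ be the set of simple paths from a source to its own sink. For $F\subseteq\Omega$, consider:

$$\text{Minimize }\sum_{e\in A}c_ex_e\quad\text{subject to}\quad\sum_{e\in P}x_e\ge1\ \ (P\in F),\qquad x\in\{0,1\}^A.\tag{1}$$

An arc set that meets every path of $F$ is a *cover* of $F$. Let $\tau(F)$ be the value of Eq. (1), so that $\tau=\tau(\Omega)$. Let $\tau^*$ be the value of the LP relaxation for $F=\Omega$. For $\alpha\ge1$, the number of rows needed for the ratio $\alpha$ is

$$\rho_\alpha=\min\{|F|:\ F\subseteq\Omega,\ \alpha\,\tau(F)\ge\tau\}.$$

We write $\rho=\rho_1$.

Call a linear inequality an *$M$-row inequality* if, for some $F\subseteq\Omega$ with $|F|\le M$, it holds for the incidence vectors of all covers of $F$. Let $\tau^*_M$ be the LP value after all $M$-row inequalities are added. Different inequalities may use different sets $F$.

We begin with two elementary upper bounds, against which the examples can be measured.

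**Lemma 1.** (a) $\rho\le\sum_{j<\tau}\binom mj$. In particular $\rho\le2^m$, and $\rho\le(em/(\tau-1))^{\tau-1}$ when $2\le\tau\le m$.

(b) If $U$ is the total capacity and $0<\varepsilon\le1$, then $\rho_{1+\varepsilon}\le(m+1)^{\sqrt{2qU/\varepsilon}}$.

**Proof.** (a) An arc set of capacity less than $\tau$ has fewer than $\tau$ arcs and misses some path of $\Omega$. Put one such path into $F$ for each such set.

(b) Assume $\tau>0$. Let $F$ consist of the paths with at most $L=2qU/(\varepsilon\tau)$ arcs. Suppose $c(X)<\tau/(1+\varepsilon)$. Adding to $X$ a minimum cut in $G-X$ for each commodity gives an MDS. So for some commodity this cut has capacity greater than $\varepsilon\tau/(2q)$.

If the source and sink of that commodity are at distance $j$ in $G-X$, breadth-first search gives $j$ disjoint cuts between them. Hence $j\le L$, and $X$ does not cover $F$. Together with (a), this gives $\rho_{1+\varepsilon}\le(m+1)^{\min(L,\tau)}$. Finally, $\min(L,\tau)\le\sqrt{L\tau}$. ∎

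## 3. A GENERAL CONSTRUCTION

We illustrate the idea with a small example. A *fuse* is an arc of capacity 1 that we write as though it were a node. An arc into a fuse ends at its tail, and an arc out of a fuse starts at its head.

**Example 1.** Take four fuses $a,b,a',b'$ and form the union of these five paths, with all capacities equal to 1:

$$s_2\to a\to a'\to t_2,\qquad s_2\to b\to b'\to t_2,$$

$$s_1\to a'\to b'\to t_1,\qquad \mathit{in}\to a\to \mathit{out},\qquad \mathit{in}\to b\to \mathit{out}.$$

The network is acyclic and has 17 arcs, counting the fuses. The first two paths are arc-disjoint, so disconnecting the two commodities costs at least 2. The last three paths are arc-disjoint, so it costs at least 3 to disconnect the commodities and also separate *in* from *out*.

Let $X_1=\{a,b'\}$ and $X_2=\{b,a'\}$. After either set is removed, neither $s_2$ nor *in* reaches a sink, and $s_1$ reaches neither $t_1$ nor *out*. Thus both sets disconnect the commodities at cost 2. Each leaves exactly one path from *in* to *out*, and they leave different paths.

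A cheapest solution must therefore leave a passage open, but it can choose which one. The following definition isolates this behaviour.

**Definition 1.** Let $\Gamma$ be a network with its own commodities and two further nodes *in* and *out*. No arc enters a source or *in*, and no arc leaves a sink or *out*. Let $H,w,g,r$ be positive integers. We call $\Gamma$ an *$(H,w,g,r)$-valve* if it has arc sets $X_1,\dots,X_H$ such that:

1. Each $X_\theta$ is an MDS of $\Gamma$ of capacity $w$, and the commodities of $\Gamma$ admit a feasible flow of total value $w$.
2. Every simple path from *in* to *out* avoids at most $r$ of the sets $X_\theta$.
3. Every MDS of $\Gamma$ that also separates *in* from *out* has capacity at least $w+g$.

A source is *confined* if it does not reach *out* in any $\Gamma-X_\theta$. A sink is *confined* if *in* does not reach it in any $\Gamma-X_\theta$. The valve is *neutral* if each of its commodities has a confined source or a confined sink.

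Example 1 is a neutral $(2,2,1,1)$-valve in which both $s_1$ and $t_1$ are confined.

We now join valves along a digraph $D$ with $N$ nodes. Take a copy $\Gamma_v$ for every node $v$. For every arc $(u,v)$ of $D$, add an arc from $\mathit{out}_u$ to $\mathit{in}_v$. All added arcs, here and below, are called *links* and have capacity $g$. The commodities are specified in one of two ways.

**Shared commodities.** Assume that $\Gamma$ is neutral. Let $(S_i,T_i)$, $i=1,\dots,d$, be pairs of node sets in $D$ such that every $S_i$–$T_i$ path has at least $\ell$ nodes. Let $\kappa$ be the least number of nodes that meet all these paths.

Identify the $N$ copies of each source of $\Gamma$, and likewise the copies of each sink. For each $i$, create a new commodity. Its source has a link to $\mathit{in}_v$ for every $v\in S_i$, and its sink has a link from $\mathit{out}_v$ for every $v\in T_i$. If a commodity of $\Gamma$ has both terminals confined, we may also *merge* it with one new commodity, by identifying the two sources and the two sinks.

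**Private commodities.** Assume that $\Gamma$ has one commodity and that every directed cycle of $D$ has more than $\ell$ nodes. Let $\kappa$ be the least number of nodes that meet all directed cycles. Each $\Gamma_v$ keeps its own commodity $(s_v,t_v)$. Add links from $s_v$ to $\mathit{out}_v$ and from $\mathit{in}_v$ to $t_v$.

**Lemma 2.** Suppose $\ell\ge2$ and $H\ge2r$, and put $R=(H/r)^\ell$. In either construction:

(a) $\tau^*=wN$ and $\tau\ge wN+g\kappa$;

(b) $\tau(F)\le\tau^*$ whenever $|F|<R$;

(c) $\tau^*_M=\tau^*$ whenever $M<R/H$.

**Proof.** The flows in the separate valves show that $\tau^*\ge wN$.

To bound $\tau$, assign each link between two valves to the valve that it leaves. Assign every other link to the valve whose *in* or *out* it touches. Let $C$ be an MDS. Its restriction to any valve is an MDS of that valve, and so costs at least $w$.

Call $v$ *closed* if $C$ separates *in* from *out* within $\Gamma_v$, or contains a link assigned to $\Gamma_v$. By property 3, each closed node adds at least $g$ to the total $wN$. In the shared case, an $S_i$–$T_i$ path without closed nodes would give a surviving path for the $i$th new commodity. In the private case, a cycle through $v$ without closed nodes would give a surviving path $s_v,\mathit{out}_v,\dots,\mathit{in}_v,t_v$. So at least $\kappa$ nodes are closed, and $\tau\ge wN+g\kappa$.

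For $\theta=(\theta_v)\in\{1,\dots,H\}^N$, let $X(\theta)$ consist of the copy of $X_{\theta_v}$ in each $\Gamma_v$. Its capacity is $wN$.

*Claim. If $P\in\Omega$ avoids some $X(\theta)$, then $P$ crosses at least $\ell$ distinct valves from in to out.*

No source or sink is an interior node of $P$. Thus the links on $P$ divide it into pieces that each lie in one valve. By property 1, $P$ contains a link.

Consider the shared case. If $P$ does not begin with a link, its first piece runs from a source of $\Gamma$ to *out*, so that source is not confined. If $P$ does not end with a link, then similarly its sink is not confined. Neutrality therefore rules out every unmerged commodity of $\Gamma$. For a merged commodity both terminals are confined. Hence $P$ begins and ends with links of the same new commodity, say the $i$th. Since $P$ is simple, the valves that it crosses are distinct. They form an $S_i$–$T_i$ path of $D$, so there are at least $\ell$ of them.

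Consider the private case, with $P$ running from $s_v$ to $t_v$. No arc of $\Gamma_v$ leaves $\mathit{out}_v$ or enters $\mathit{in}_v$. Since $P$ contains a link, it must therefore contain a link between two valves. It leaves $\Gamma_v$ at $\mathit{out}_v$ and returns at $\mathit{in}_v$, following a cycle of $D$. On the way it crosses at least $\ell$ other valves. This proves the claim.

Choose $\theta$ uniformly at random. The claim, property 2 and the independence of the coordinates give

$$\Pr[P\cap X(\theta)=\emptyset]\le(r/H)^\ell=1/R\qquad\text{for every }P\in\Omega.\tag{2}$$

Let $x^*$ be the expected incidence vector of $X(\theta)$. Its cost is $wN$. A path that meets every $X(\theta)$ has $x^*$-length at least 1. By the claim, any other path of $\Omega$ has $x^*$-length at least $\ell(1-r/H)\ge1$. Thus $x^*$ is feasible for the LP, which completes (a).

If $|F|<R$, Eq. (2) and the union bound show that some $X(\theta)$ covers $F$. This proves (b).

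Finally, let $|F|<R/H$. Consider the $H$ vectors $\theta+h\mathbf 1$, $h=1,\dots,H$, with coordinates taken modulo $H$. Each is uniformly distributed. By Eq. (2) and the union bound, there is a $\theta$ for which all $H$ sets $X(\theta+h\mathbf 1)$ cover $F$. The average of their incidence vectors is exactly $x^*$. Hence $x^*$ satisfies every inequality valid for the covers of $F$. As $F$ was arbitrary, (c) follows. ∎

## 4. ROWS NEEDED TO PROVE OPTIMALITY

To put $k$ neutral valves *in series*, use the shared construction with $D$ a path on $k$ nodes. The only pair $(S_1,T_1)$ consists of its first node and its last node. Then $N=\ell=k$ and $\kappa=1$, and there are $k+1$ links. The proof of the claim shows that any $X(\theta)$ together with the first link is an MDS. Hence $\tau=wk+g$.

**Theorem 1.** For every $k\ge2$ there is an acyclic network with two commodities, unit capacities and $m=18k+1$ arcs such that

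$$\tau^*=2k,\qquad\tau=2k+1,\qquad\rho\ge2^k.$$

Moreover, $\tau^*_M=\tau^*$ for all $M<2^{k-1}$.

**Proof.** Put $k$ copies of Example 1 in series, merge the new commodity with $(s_1,t_1)$, and apply Lemma 2. ∎

Each valve here offers two passages. We next obtain any number of passages at a constant cost. The device of using other commodities to keep cut positions on several one-way and two-way paths in step comes from the hardness reduction of Pilipczuk and Wahlström (2018).

A *track* $u$ is a sequence $u_0,u_1,\dots,u_{H+1}$, in which $u_1,\dots,u_H$ are fuses and the two ends are ordinary nodes. The subscript is the *height*. An upward track has the arcs $u_h\to u_{h+1}$, a downward track has the arcs $u_{h+1}\to u_h$, and a two-way track has both.

**Lemma 3.** For every $H\ge2$ there is a neutral $(H,5,1,1)$-valve with four commodities, $17H+19$ arcs, and capacities 1 and 6.

**Proof.** Take upward tracks $a,b$, a downward track $y$, and two-way tracks $u,z$. For $0\le h\le H$ add the arcs

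$$u_h\to a_{h+1},\qquad u_{h+1}\to y_h,\qquad y_{h+1}\to z_h,\qquad b_h\to z_{h+1}.\tag{3}$$

For $1\le h\le H$ add the *jump* $a_{h-1}\to b_{h+1}$. Put $\mathit{in}=a_0$ and $\mathit{out}=b_{H+1}$. Attach the terminals as in Table 1. Every arc other than a fuse has capacity 6. The number of arcs is $5H+7(H+1)+4(H+1)+H+8=17H+19$.

Table 1. The four commodities

| Commodity | Source arc | Sink arc | Route through an arc of Eq. (3) |
|---|---|---|---|
| 1 | $s_1\to u_0$ | $a_{H+1}\to t_1$ | up $u$, then up $a$ |
| 2 | $s_2\to u_{H+1}$ | $y_0\to t_2$ | down $u$, then down $y$ |
| 3 | $s_3\to y_{H+1}$ | $z_0\to t_3$ | down $y$, then down $z$ |
| 4 | $s_4\to b_0$ | $z_{H+1}\to t_4$ | up $b$, then up $z$ |

Let $P_{i,h}$ be the route of commodity $i$ that changes track through the $i$th arc of Eq. (3) with index $h$. Let $X_\theta$ consist of the five fuses at height $\theta$. Note that a path can change tracks only in the orders $u,a,b,z$ and $u,y,z$.

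*Property 1 and neutrality.* After $X_\theta$ is removed, no path goes from a height above $\theta$ to a height below $\theta$. This disconnects commodities 2 and 3. The only way from below $\theta$ to above $\theta$ is the jump $a_{\theta-1}\to b_{\theta+1}$.

Track $a$ cannot be reached after that jump, so neither $s_1$ nor *in* reaches $t_1$. The source $s_4$ cannot reach the jump, so it reaches neither $t_4$ nor *out*. By the order of the tracks, *in* cannot reach $t_2$, and $s_3$ cannot reach *out*. Thus $X_\theta$ is an MDS, and $t_1,t_2,s_3,s_4$ are confined.

The paths $P_{1,H},P_{1,0},P_{2,H},P_{4,H},P_{4,0}$ use only the fuses of $u,a,y,b,z$, respectively. One unit on each is a feasible flow of value 5.

*Property 2.* A path from *in* to *out* climbs $a$, makes one jump, and climbs $b$. It contains a fuse at every height except the one that it jumps over. So it avoids exactly one $X_\theta$.

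*Property 3.* Let $C$ be an MDS of capacity at most 5. It consists of fuses. The five flow paths show that it has exactly one fuse on each track, say at heights $\theta_a,\theta_b,\theta_u,\theta_y,\theta_z$. Then:

- $\theta_a\ge\theta_u$, since otherwise $P_{1,\theta_a}$ survives;
- $\theta_u\ge\theta_y$, since otherwise $P_{2,\theta_u}$ survives;
- $\theta_y\ge\theta_z$, since otherwise $P_{3,\theta_y}$ survives;
- $\theta_z\ge\theta_b$, since otherwise $P_{4,\theta_z}$ survives.

Hence $\theta_a\ge\theta_b$. The path from *in* to *out* that jumps over height $\theta_a$ therefore avoids $C$. ∎

**Theorem 2.** For all $k,H\ge2$ there is a network with five commodities, capacities 1 and 6, and $m=k(17H+20)+1$ arcs such that $\tau^*=5k$, $\tau=5k+1$, and

$$\rho\ \ge\ H^k\ \ge\ \Big(\frac{m}{6\tau}\Big)^{(\tau-1)/5}.$$

Moreover, $\tau^*_M=\tau^*$ for all $M<H^{k-1}$.

**Proof.** Put $k$ valves from Lemma 3 in series and apply Lemma 2. The last inequality follows from $m\le27kH+1\le6\tau H$. ∎

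For these networks, Lemma 1(a) gives $\log\rho=\Theta(\tau\log(m/\tau))$ whenever $m\ge12\tau$. It also shows that no network with the same $m$ and $\tau$ has a larger order of $\log\rho$, however many commodities it has.

## 5. ROWS NEEDED FOR APPROXIMATE BOUNDS

In a series network an MDS has to close only one valve, so the gap tends to 1 as the series grows. To keep a constant gap, we need digraphs $D$ in which the relevant paths are long and $\kappa$ is a constant fraction of $N$.

The first such digraph is the grid of Saks et al. (2004); see also Blasiak (2013). The bound below is known, and we include a short proof.

**Lemma 4.** Let $\ell\ge2$ and $d\ge1$. Let $D$ have node set $\{1,\dots,\ell\}^d$, with an arc $(v,v')$ whenever $v\ne v'$ and $|v_i-v'_i|\le1$ for all $i$. Put $S_i=\{v:v_i=1\}$ and $T_i=\{v:v_i=\ell\}$. Then every $S_i$–$T_i$ path has at least $\ell$ nodes, and $\kappa\ge Nd/(\ell+d)$.

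**Proof.** The first assertion holds because coordinate $i$ changes by at most 1 along an arc.

Delete a node set that meets all these paths. For each remaining component $B$, define $\sigma(B)\in\{0,1\}^d$ by setting $\sigma_i(B)=1$ exactly when $B$ meets $T_i$. In that case $B$ misses $S_i$. So the map $v\mapsto v-\sigma(B)$, where $v\in B$, takes values in $\{1,\dots,\ell-1\}^d$.

Two nodes with the same image are equal or adjacent. They then lie in the same component, receive the same shift, and are equal. The map is therefore injective, and

$$\frac\kappa N\ \ge\ 1-\Big(1-\frac1\ell\Big)^d\ \ge\ 1-\frac1{1+d/\ell}\ =\ \frac d{\ell+d}.\qquad∎$$

**Theorem 3.** Fix integers $q\ge5$ and $\ell\ge2$. There are a constant $\gamma>0$ and arbitrarily large networks with $q$ commodities and capacities 1 and 6 such that

$$\frac{\tau}{\tau^*}\ \ge\ 1+\frac{q-4}{5(\ell+q-4)}$$

and

$$\tau(F)\le\tau^*\ \text{ for }|F|<\gamma m^\ell,\qquad\quad\tau^*_M=\tau^*\ \text{ for }M<\gamma m^{\ell-1}.\tag{4}$$

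In particular, for fixed $q\ge5$ and $0<\varepsilon\le1/20$, there are such networks with

$$\rho_{1+\varepsilon}=\Omega\big(m^{\lfloor(q-4)/(10\varepsilon)\rfloor}\big).$$

**Proof.** Put $d=q-4$. Use the shared construction with the valve of Lemma 3 and the digraph of Lemma 4. Lemma 2(a) gives $\tau/\tau^*\ge1+\kappa/(5N)$, which yields the stated gap.

Keep $D$ fixed and let $H$ grow. Then $m\le\beta H$ for some $\beta\ge1$ depending only on $q$ and $\ell$. Parts (b) and (c) of Lemma 2 give Eq. (4) with $\gamma=\beta^{-\ell}$.

For the last assertion, take $\ell=\lfloor d/(10\varepsilon)\rfloor\ge2$. Then

$$\ell+d\le \frac d{10\varepsilon}+\frac d{20\varepsilon}<\frac d{5\varepsilon}.$$

Thus $\tau>(1+\varepsilon)\tau^*$, and Eq. (4) gives $\rho_{1+\varepsilon}\ge\gamma m^\ell$. ∎

To bring the gap close to 2, we use a valve that is nearly twice as expensive to close. Its two-way tracks and jumps follow an integrality gap example of Bérczi et al. (2017) for a related directed cut problem.

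**Lemma 5.** For all $k,H\ge2$ there is an $(H,k,k-1,k-1)$-valve with one commodity, $O(k^2H)$ arcs, and capacities 1 and $2k$.

**Proof.** Take two-way tracks $u^1,\dots,u^k$. For all $i<j$, add the arcs $u^i_{h+1}\to u^j_h$ for $0\le h\le H$, and the jumps $u^i_{h-1}\to u^j_{h+1}$ for $1\le h\le H$. For every $i$, add

$$s\to u^i_{H+1},\qquad u^i_0\to t,\qquad \mathit{in}\to u^i_0,\qquad u^i_{H+1}\to \mathit{out}.$$

Every arc other than a fuse has capacity $2k$. Let $X_\theta$ consist of the $k$ fuses at height $\theta$.

No arc descends by more than one height, so $X_\theta$ separates $s$ from $t$. One unit down each track gives a flow of value $k$. This is property 1.

A path from *in* to *out* that avoids $X_\theta$ must jump over height $\theta$. The track index never decreases along the path, and it increases at every jump. So there are at most $k-1$ jumps, which gives property 2.

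For property 3, let $C$ separate $s$ from $t$ and have capacity at most $2k-2$. It consists of fuses, with at least one on every track. Hence two tracks $i<j$ contain exactly one fuse of $C$ each, say at heights $\theta_i$ and $\theta_j$.

If $\theta_i<\theta_j$, the $s$–$t$ path that descends these two tracks through the arc $u^i_{\theta_i+1}\to u^j_{\theta_i}$ survives. So $\theta_i\ge\theta_j$. The path from *in* that climbs track $i$, jumps over height $\theta_i$ to track $j$, and continues to *out* then avoids $C$. ∎

This valve is not neutral, so we use private commodities. The required digraph comes from the random construction of Erdős (1959), which was applied to digraphs by Bokal et al. (2004).

**Lemma 6.** For all $k,\ell\ge2$ there is a digraph with $1\le N\le4k(32k^2)^\ell$ nodes that has no directed cycle of length at most $\ell$, and in which every set of at least $N/k$ nodes contains a directed cycle.

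**Proof.** Put $\Delta=32k^2$ and $n=4k\Delta^\ell$. On $n$ nodes, make each ordered pair of distinct nodes an arc independently with probability $\Delta/n$.

The probability that there are disjoint sets $Y,Z$ of size $n/(4k)$ with no arc from $Z$ to $Y$ is at most

$$3^n\exp\big(-\Delta n/(16k^2)\big)=(3/e^2)^n<1/2.$$

The expected number of cycles of length at most $\ell$ is at most $\sum_{j=2}^\ell\Delta^j/j\le\Delta^\ell$. By Markov's inequality, some outcome has no such pair $Y,Z$ and at most $2\Delta^\ell$ short cycles. Delete a node from each short cycle. This leaves $N\ge n/2$ nodes.

An acyclic set of at least $N/k$ nodes would have at least $n/(2k)$ nodes. The first and the last $n/(4k)$ nodes in a topological order of it would form a forbidden pair $Y,Z$. ∎

**Theorem 4.** Fix $0<\varepsilon<1$ and an integer $\ell\ge2$, and let $k=\lceil2/\varepsilon\rceil$. There are a number $q\le4k(32k^2)^\ell$, a constant $\gamma>0$, and arbitrarily large networks with $q$ commodities and capacities at most $2k$, such that $\tau/\tau^*\ge2-\varepsilon$ and Eq. (4) holds.

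**Proof.** Use the private construction with the valve of Lemma 5 and the digraph of Lemma 6. Then $q=N$ and $\kappa\ge(1-1/k)N$. For $H\ge2k$, Lemma 2(a) gives

$$\tau/\tau^*\ \ge\ 1+(1-1/k)^2\ \ge\ 2-2/k\ \ge\ 2-\varepsilon.$$

As $H$ grows, $m\le\beta H$ for some $\beta\ge1$ depending only on $k$ and $\ell$. Parts (b) and (c) of Lemma 2 give Eq. (4) with $\gamma=(\beta k)^{-\ell}$. ∎

## 6. CONSEQUENCES FOR CUTS AND ALGORITHMS

A Möbius ladder has at most $m$ paths, because it has as many disjoint common subpaths as it has paths. Its inequality is obtained by rounding a combination of the corresponding rows, so it is an $m$-row inequality. Consequently, all Möbius ladder inequalities together leave the LP bound unchanged in Theorem 1 when $k\ge9$. The same holds in Theorems 3 and 4 when $\ell\ge3$ and $m$ is large. By Theorem 1, any class of inequalities that describes the two-commodity MDS polytopes must contain members whose validity depends on exponentially many paths.

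Now consider a branch-and-cut algorithm, and let $F$ be the set of all paths that it generates during a run. We call the algorithm *row-based* if it obeys three rules.

1. At each branching, every 0/1 point allowed at the parent is allowed at some child.
2. Each cut is satisfied by every cover of $F$ that has capacity less than $\tau$ and satisfies the constraints already present at that node.
3. It claims a lower bound $B\le\tau$ only if, at every leaf, no cover of $F$ that satisfies the constraints of the leaf has capacity less than $B$.

These rules allow arbitrary disjunctions, cuts of any rank, and the exact solution of integer subproblems.

**Lemma 7.** A row-based algorithm that proves a lower bound $B\ge\tau/\alpha$ generates at least $\rho_\alpha$ distinct paths.

**Proof.** Otherwise $F$ has a cover of capacity less than $\tau/\alpha$. By rules 1 and 2, this cover can be followed from the root to a leaf. That contradicts rule 3. ∎

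The algorithms in Aneja and Ke (2007) are row-based. Their exact and approximate LP bounds come from dual solutions supported on generated rows and cuts. It remains to check the cuts based on reduced costs, which they take from Aneja and Vemuganti (1977).

Let $C$ be a minimal MDS. For each $e\in C$, a path $P_e$ is generated that meets $C$ only in $e$. Put

$$\bar c_f=c_f-\sum_{e\in C:\,f\in P_e}c_e,\qquad Q=\{f:\bar c_f<0\}.$$

Then

$$\sum_fc_fx_f=\sum_{e\in C}c_e\sum_{f\in P_e}x_f+\sum_f\bar c_fx_f.$$

A cover of the paths $P_e$ that avoids $Q$ thus has capacity at least $c(C)\ge\tau$. So the cut $\sum_{f\in Q}x_f\ge1$ obeys rule 2, and stopping when $Q=\emptyset$ obeys rule 3. The same identity applies when some variables are fixed by branching, or when earlier cuts take the place of some paths.

Each of these algorithms therefore generates at least $2^{(m-1)/18}$ paths on the networks of Theorem 1. So does every refinement that obeys the three rules.

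## 7. CONCLUSIONS

We have determined, up to a constant factor in the exponent, the worst-case number of path rows needed to prove optimality for the MDS problem. It is at most $m$ for one commodity and $2^{\Theta(m)}$ for two. Five commodities attain the worst possible dependence on the optimal value as well, in the same sense. For any ratio below 2, no polynomial number of rows suffices unless its degree is allowed to grow with the number of commodities.

We do not know whether polynomially many rows suffice when both $q$ and $\varepsilon$ are fixed. Theorem 3 shows that the degree would have to be $\Omega(q/\varepsilon)$ for $q\ge5$ and $\varepsilon\le1/20$. For bounded capacities, Lemma 1(b) gives the upper bound $2^{O(\sqrt m\log m)}$. We also do not know whether five commodities are necessary in Theorem 2, or whether Theorem 4 extends to ratios above 2.

## REFERENCES

1. Aneja, Y.P. and Ke, X. (2007). Multicommodity disconnecting set problem. *International Journal of Operations Research*, 4: 165-171.
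2. Aneja, Y.P. and Vemuganti, R. (1977). A row generation scheme for finding a multicommodity disconnecting set. *Management Science*, 23: 652-659.
3. Bellmore, M., Greenberg, H., and Jarvis, J. (1970). Multicommodity disconnecting sets. *Management Science*, 16: 427-433.
4. Bérczi, K., Chandrasekaran, K., Király, T., Lee, E., and Xu, C. (2017). Global and fixed-terminal cuts in digraphs. *Proceedings of APPROX/RANDOM 2017*. arXiv:1612.00156.
5. Berg, J., Bacchus, F., and Poole, A. (2021). Abstract cores in implicit hitting set MaxSat solving (extended abstract). *Proceedings of IJCAI 2021*.
6. Blasiak, A. (2013). Multicut lower bounds via network coding. arXiv:1305.3869.
7. Bokal, D., Fijavž, G., Juvan, M., Kayll, P.M., and Mohar, B. (2004). The circular chromatic number of a digraph. *Journal of Graph Theory*, 46: 227-240.
8. Chuzhoy, J. and Khanna, S. (2009). Polynomial flow-cut gaps and hardness of directed cut problems. *Journal of the ACM*, 56(2).
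9. Chvátal, V. (1979). A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4: 233-235.
10. Erdős, P. (1959). Graph theory and probability. *Canadian Journal of Mathematics*, 11: 34-38.
11. Kaibel, V. and Weltge, S. (2015). Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154: 407-425.
12. Moreno-Centeno, E. and Karp, R.M. (2013). The implicit hitting set approach to solve combinatorial optimization problems with an application to multigenome alignment. *Operations Research*, 61: 453-468.
13. Pilipczuk, M. and Wahlström, M. (2018). Directed multicut is W[1]-hard, even for four terminal pairs. *ACM Transactions on Computation Theory*, 10(3). arXiv:1507.02178.
14. Saks, M., Samorodnitsky, A., and Zosin, L. (2004). A lower bound on the integrality gap for minimum multicut in directed networks. *Combinatorica*, 24: 525-530.
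15. Vercesi, E. and Buchanan, A. (2024). The Dantzig-Fulkerson-Johnson TSP formulation is easy to solve for few subtour constraints. Preprint.
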